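# When Is Random Enough? Simulating Static, Hereditarily Accurate Benchmark Compression on Uniform Subsets via SimRand

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmark compression selects a few items and estimates a model's full score from them. We ask how much of the resulting accuracy is due to the selection. Consider any method that chooses its items before seeing the target model's scores. Suppose that with $j$ items its mean absolute error (MAE) over a panel of models is at most $r(j)$ on every sub-benchmark, where $r$ is nonincreasing. We convert this method, as a black box and in expected polynomial time, into an unbiased estimator that evaluates the target on a *uniformly random* set of $k$ items. Its MAE is at most a universal constant times $\frac1k\sum_{j<k}r(j)$. The estimator, SimRand, uses the original method's side information on all items and assumes no model of the scores. Thus every such rate $k^{-a}$ with $a<1$ is attainable without selection. The bound is optimal up to a constant depending on $a$ whenever $(j+1)^ar(j)$ is nonincreasing for some $a>1/2$. For adaptive testing, we prove a version with a logarithmic weight and an inefficient estimator, provided the error guarantee holds for every model in a finite class. With only a panel-average guarantee, the adaptive statement is false.

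## 1 Introduction

Many methods try to find the benchmark items that best represent the whole. They cluster response patterns (Vivek et al., 2024), fit item response models (Polo et al., 2024), or run feature selection (Bowyer et al., 2026). Yet random subsets remain hard to beat, especially when followed by a regression step (Zhang et al., 2025). Ling et al. (2026) ask whether random sampling is almost enough. They analyze its error under an equicorrelated Gaussian approximation and propose BestRand, which uses a few probe models to choose among random candidates.

That analysis covers one selection rule and one covariance structure. It leaves open whether a better rule, exploiting other structure in the scores, could achieve an accuracy that no estimator on a random subset can approach.

We answer this for all static methods whose guarantee is *hereditary*, meaning that it continues to hold when items are deleted from the benchmark. A random subset of size $k$ is, up to a constant, as good as the method's average performance over budgets $0,\dots,k-1$. The reason is that a method which estimates the mean of every sub-benchmark implicitly predicts individual item scores. We extract those predictions and use them to correct a random sample.

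Appendix C discusses related work. Our contributions are the following.

- **Theory.** We show that static, hereditarily accurate compression implies item-level prediction, and we determine the worst-case order of the cost of giving up selection. We also show when the conclusion extends to adaptive testing.
- **Method.** We construct SimRand, a black-box reduction from any such method to an unbiased estimator on a uniform subset. It is a theoretical construction with a large constant.

## 2 Theory-inspired Method: SimRand

We first turn compression into prediction, and then turn prediction back into compression on a random subset.

**Preliminaries.** A benchmark is a set $B$ of $N$ items, and a target model is a score function $f:B\to[0,1]$. For a nonempty sub-benchmark $J\subseteq B$, let $\mu_J(f)=|J|^{-1}\sum_{s\in J}f(s)$. A *panel* is a probability distribution $\mathcal P$ on targets. The uniform distribution on the test columns of a score matrix gives the MAE of Ling et al.

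We fix arbitrary side information, such as probe scores, item texts or embeddings. A *compression method* $\mathcal A$ receives this information, a sub-benchmark $J$, a budget $j\ge0$ and an independent random seed. It reads at most $j$ scores of $f$ in $J$ and returns $\hat\mu_J\in[0,1]$. Write
$$\operatorname{err}(J,j,f)=\mathbb E\,|\hat\mu_J-\mu_J(f)|.$$
The letters $C,c$ denote positive universal constants that may change from line to line.

**Assumption 1 (static selection).** The method chooses the items to read before seeing any score of $f$. Its estimate may be an arbitrary, possibly biased, function of those scores.

**Assumption 2 (hereditary accuracy).** There is a positive nonincreasing function $r$ such that
$$\mathbb E_{f\sim\mathcal P}\operatorname{err}(J,j,f)\le r(j)\qquad\text{for every nonempty }J\subseteq B\text{ and every }j\ge0 .$$
We set
$$\bar r(k)=\frac1k\sum_{j=0}^{k-1}r(j).$$

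Assumption 1 covers any method that builds one reusable subset. Assumption 2 holds for any guarantee proved uniformly over a family of benchmarks that is closed under deleting items. Neither assumption requires the probes to resemble the targets. All proofs are in Appendix B.

### 2.1 Why does accurate compression make items predictable?

A *leave-one-out predictor* on $I\subseteq B$ is a possibly random rule that assigns to each $s\in I$ a number $h_I(s)$, using target scores only from $I\setminus\{s\}$. Its loss is
$$L(I,f)=\Big(\sum_{s\in I}\big(h_I(s)-f(s)\big)^2\Big)^{1/2}.$$

**Theorem 1.** Under Assumptions 1 and 2, every set $I$ of $n$ items has a leave-one-out predictor with
$$\mathbb E_{f\sim\mathcal P}\,\mathbb E\,L(I,f)\le C\sum_{j<n}r(j).$$
The predictor does not depend on $\mathcal P$ or $r$. Its expected running time and number of calls to $\mathcal A$ are polynomial in $n$.

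**Why the predictor exists.** Give the items independent random signs $\varepsilon_s$. Running $\mathcal A$ on the two sign classes estimates $\sum_s\varepsilon_sf(s)$. Correlating this estimate with $\varepsilon_s$ approximately recovers $f(s)$, and Bessel's inequality bounds the total squared error.

This is not yet a prediction, because $\mathcal A$ may have read $f(s)$. Discarding the runs that read $s$ destroys orthogonality, since the selection can depend on the signs in any way. The key step, Lemma B.2, repairs this. It constructs test functions that vanish on the forbidden runs, satisfy Bessel's inequality, and have correlation at least $1-2\Pr(s\text{ is read})$ with $\varepsilon_s$. They predict all items that are rarely read. The remaining items form a smaller sub-benchmark, on which we repeat the construction.

### 2.2 How can a random subset replace a selected one?

**The SimRand procedure.** Given $\mathcal A$ and $1\le k\le N$, let $n=\lceil k/10\rceil$.

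1. Evaluate the target on a uniformly random $k$-subset of $B$.
2. From this subset, generate $10n-9$ independent uniform draws from $B$, as in Appendix B.3. Arrange them into nine training lists of length $n-1$ and a final list $s_1,\dots,s_n$.
3. For each $s\in B$ and each training list $Z$, predict $f(s)$ by $h_{Z\cup\{s\}}(s)$ from Theorem 1, with fresh randomness. If $s\in Z$, use its observed score. Let $\hat f(s)$ be the median of the nine predictions.
4. Return
$$\hat\mu=\mu_B(\hat f)+\frac1n\sum_{i=1}^n\big(f(s_i)-\hat f(s_i)\big).\tag{1}$$

**Theorem 2.** Under Assumption 1, SimRand is unbiased for every target, and its expected running time and number of calls to $\mathcal A$ are polynomial in $N$. For every $\mathcal P$ and $r$ satisfying Assumption 2,
$$\mathbb E_{f\sim\mathcal P}\,\mathbb E\,|\hat\mu-\mu_B(f)|\le C\,\bar r(k).$$

**When random is enough.** If $r(j)=A(j+1)^{-a}$ with $0\le a<1$, the bound is at most $CAk^{-a}/(1-a)$. For such $a$, the following three statements are therefore equivalent, with constants uniform over a family of benchmarks and panels closed under deleting items.

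- Some static method has MAE $O(k^{-a})$ with $k$ items.
- Some leave-one-out predictor has expected loss $O(n^{1-a})$ on $n$ items.
- Some unbiased estimator has MAE $O(k^{-a})$ on a uniform $k$-subset.

The second statement implies the third by Lemma B.4, and the third implies the first directly. The next theorem shows that the average over budgets cannot be improved.

**Theorem 3.** Let $a>1/2$, and let $r$ be positive with $r(0)\le1$ and $(j+1)^ar(j)$ nonincreasing. For every $k\ge1$ there are a benchmark with $2k\le N\le4k$, a panel, and a method satisfying Assumptions 1 and 2 with this $r$, for which the following holds. Every estimator based on a uniform $k$-subset has MAE at least $c_a\bar r(k)$, even if it knows the panel. Here $c_a>0$ depends only on $a$.

**When selection matters.** Consider the rates $r(j)=(j+1)^{-a}$. By Theorems 2 and 3, the worst-case loss from giving up selection is bounded for $a<1$, of order $\log k$ for $a=1$, and of order $k^{a-1}$ for $a>1$. The dividing rate is $1/k$, the weight of a single item in the subset.

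## 3 Analysis

This section examines the assumptions of Theorem 2.

**(1) Is the worst case over sub-benchmarks needed?**

A guarantee on $B$ alone is insufficient. Let $N=2k$, let all items but one have independent fair binary scores, and let the last item's score be their mean. One selected item gives zero error. A random $k$-subset misses that item with probability $1/2$ and has MAE at least $c/\sqrt k$.

However, if the method never strongly favors an item, only random sub-benchmarks matter, and the constant is explicit.

**Proposition 4.** Suppose a static method, with its budget chosen as a function of $J$, reads each item of each $J$ with probability at most $\pi<1/2$. Let $k=2n-1\le N$. Form $J$ by drawing a uniform $n$-subset and keeping each item independently with probability $1/2$. There is an unbiased estimator on a uniform $k$-subset such that, for every target,
$$\operatorname{Var}(\hat\mu)\le\frac1{(1-2\pi)^2}\,\mathbb E\Big[\Big(\frac{2|J|}{n}\Big)^2\big(\hat\mu_J-\mu_J(f)\big)^2\Big].$$

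**(2) What if the guarantee holds only on average over the probes?**

Assumption 2 fixes the probes before choosing the worst sub-benchmark. For polynomial rates, the weaker order of quantifiers suffices.

**Corollary 5.** Let the probes and the target be independent draws from $\mathcal P$. Suppose that, for every fixed $J$ and all $j,p\ge0$, a static method using $j$ items and $p$ probes has expected MAE at most
$$r(j,p)=\sum_{\ell=1}^{L}A_\ell\,(j+1)^{-a_\ell}(p+1)^{-b_\ell},\qquad A_\ell>0,\quad 0\le a_\ell<1,\quad b_\ell\ge0 .$$
Then an unbiased estimator using a uniform $k$-subset and $p$ fully evaluated probes has expected MAE at most $C'r(k,p)$. The constant $C'$ depends only on the exponents.

**(3) Does adaptive testing escape the conclusion?**

An adaptive method chooses each item after seeing the target's earlier scores. The answer depends on whether its guarantee covers every model or only the panel average.

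**Theorem 6.** Let $\mathcal F$ be a finite class of targets and let $r$ be positive and nonincreasing. Suppose a possibly adaptive method satisfies $\operatorname{err}(J,j,f)\le r(j)$ for all $J$, all $j$ and all $f\in\mathcal F$. For $2\le k\le N$, there is an unbiased estimator on a uniform $k$-subset with
$$\max_{f\in\mathcal F}\mathbb E\,|\hat\mu-\mu_B(f)|\le\frac Ck\sum_{j<k}r(j)\log\frac{ek}{j+1}.$$
The estimator may depend on $\mathcal F$ and $r$ and need not be efficient.

For $r(j)=A(j+1)^{-a}$ with $0\le a<1$, this is at most $CAk^{-a}/(1-a)^2$, independently of the size of $\mathcal F$.

**Proposition 7.** For arbitrarily large $k$, there are a benchmark, a panel and an adaptive method satisfying Assumption 2 with $\bar r(k)\le Ck^{-1}\log k$, while every estimator on a uniform $k$-subset has MAE at least $ck^{-3/4}$.

## 4 Conclusion

For static methods with hereditary guarantees, the cost of replacing selection by uniform sampling is described by an average of the error over smaller budgets. This average preserves every polynomial rate slower than $1/k$. In that range, an unbounded advantage over all random-subset estimators requires either structure that is lost on sub-benchmarks or adaptation to the individual target.

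## A Limitations

The constant in Theorem 2 is large, and we report no experiments. The theorem is compatible with useful constant-factor gains from selection, such as those reported for BestRand. It also does not say that the plain average of a random subset is competitive, since the accuracy comes from the estimator (1).

SimRand reads only $k$ target scores, but it uses side information on every item. If probes are evaluated only on a random pool, as in BestRand, the theorem applies to the pool mean, and the sampling error of the pool must be added.

## B Full Proofs and Derivations

### B.1 Notation and basic lemmas

Throughout, $\varepsilon$ is uniform on $\{\pm1\}^I$ and $\langle\varepsilon,f\rangle=\sum_{s\in I}\varepsilon_sf(s)$. Terms involving an empty sub-benchmark are zero. We use three standard inequalities.

- **Hypercontractivity** (O'Donnell, 2014). Let $\mathsf Tg(\varepsilon)$ be the mean of $g$ after flipping each sign independently with probability $1/3$. Then $\|\mathsf Tg\|_3\le\|g\|_{11/9}$.
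- **Hanson–Wright** (Rudelson and Vershynin, 2013). For an orthogonal projection $\Pi$ of rank $d$, we have $\Pr(\|\Pi\varepsilon\|^2<d/2)\le2e^{-cd}$.
- **Khintchine.** A sum of $u$ independent signs has mean absolute value at least $\sqrt{u/2}$. By symmetry, so does its difference from any constant.

The first lemma upgrades a mean absolute error to a mean squared error. Put $J_\pm=\{s\in I:\varepsilon_s=\pm1\}$ and
$$\Delta(I,j,f)=\mathbb E_\varepsilon\big[\,|J_+|\operatorname{err}(J_+,j,f)+|J_-|\operatorname{err}(J_-,j,f)\,\big].$$

**Lemma B.1.** For any method, static or adaptive, there is an estimator $T$ of $\langle\varepsilon,f\rangle$ that makes at most 30 calls with budget $j$ and satisfies, for every $f$,
$$\mathbb E\big(T-\langle\varepsilon,f\rangle\big)^2\le C\,\Delta(I,j,f)^2 .$$

**Proof.** Let $T_0(\varepsilon)=|J_+|\hat\mu_{J_+}-|J_-|\hat\mu_{J_-}$. Its mean absolute error is at most $\Delta=\Delta(I,j,f)$.

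Given $\varepsilon$, make three copies $\varepsilon^1,\varepsilon^2,\varepsilon^3$, and flip each coordinate in exactly one copy, chosen uniformly and independently. Then $\varepsilon^1+\varepsilon^2+\varepsilon^3=\varepsilon$, and within each copy the coordinates are flipped independently with probability $1/3$. Let $T$ be the median of five conditionally independent repetitions of $\sum_{\ell=1}^3T_0(\varepsilon^\ell)$.

Let $g_t(\varepsilon)$ be the probability that $T_0(\varepsilon)$ errs by more than $t$. Then $0\le g_t\le1$ and $\mathbb Eg_t\le\Delta/t$. Given $\varepsilon$, one repetition errs by more than $3t$ with probability at most $3\mathsf Tg_t(\varepsilon)$. The median does so only if three repetitions do. Hence
$$\Pr\big(|T-\langle\varepsilon,f\rangle|>3t\big)\le270\,\mathbb E(\mathsf Tg_t)^3\le270\,(\mathbb Eg_t)^{27/11}\le270\,(\Delta/t)^{27/11}.$$
Since $27/11>2$, integrating this tail proves the claim. ∎

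The second lemma restores Bessel's inequality after erasures that may depend on all the signs.

**Lemma B.2.** Let $S\subseteq I$ be a random set with arbitrary dependence on $\varepsilon$, and let $\pi_s=\Pr(s\in S)$. There is a function $\phi=\phi(\varepsilon,S)\in\mathbb R^I$ such that
$$\phi_s=0\ \text{ whenever }s\in S,\qquad \mathbb E\,\phi\phi^\top\preceq \mathrm{Id},\qquad \mathbb E\,\phi_s\varepsilon_s\ge1-2\pi_s\ \text{ for all }s .$$

**Proof.** Call $\phi$ admissible if it has the first two properties. The pair $\omega=(\varepsilon,S)$ takes finitely many values, so the admissible functions on its support form a compact convex set. By the minimax theorem, it suffices to show for every $\lambda\in\mathbb R_{\ge0}^I$ that
$$\nu:=\max_{\phi\text{ admissible}}\ \mathbb E\sum_s\lambda_s\varepsilon_s\phi_s\ \ge\ \sum_s\lambda_s(1-2\pi_s).\tag{2}$$

First, we dualize. Identify $\phi$ with the matrix $\big(\sqrt{\Pr(\omega)}\,\phi_s(\omega)\big)_{s,\omega}$. The admissible functions form the operator-norm unit ball of a coordinate subspace, and $\nu$ is the norm of a linear functional on that subspace. Extend the functional by Hahn–Banach. The dual of the operator norm is the nuclear norm, so we obtain a random vector $b=b(\omega)$ with
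$$b_s=\lambda_s\varepsilon_s\ \text{ whenever }s\notin S,\qquad \operatorname{tr}\big(\mathbb E\,bb^\top\big)^{1/2}=\nu .$$
For $\tau>0$, set $\Lambda=(\mathbb E\,bb^\top)^{1/2}+\tau\,\mathrm{Id}$. Then $\mathbb E\,b^\top\Lambda^{-1}b\le\nu$ and $\operatorname{tr}\Lambda=\nu+\tau|I|$.

Second, we clip. Let $\kappa_s$ be the nearest-point projection onto $[-\lambda_s,\lambda_s]$. The product $\varepsilon_s\kappa_s(b_s)$ equals $\lambda_s$ when $s\notin S$, and is at least $-\lambda_s$ otherwise. Therefore
$$2\sum_s\lambda_s(1-2\pi_s)-\nu\ \le\ \mathbb E\sup_{x\in\mathbb R^I}\Big[2\sum_s\varepsilon_s\kappa_s(x_s)-x^\top\Lambda^{-1}x\Big].\tag{3}$$

Third, we remove the clipping by the contraction argument. Fix all signs except $\varepsilon_s$, and collect the other terms into $u(x)$. Since $\kappa_s$ is 1-Lipschitz, the average of the supremum over $\varepsilon_s$ is
$$\tfrac12\sup_{x,y}\big[u(x)+u(y)+2\kappa_s(x_s)-2\kappa_s(y_s)\big]\le\tfrac12\sup_{x,y}\big[u(x)+u(y)+2|x_s-y_s|\big].$$
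By symmetry in $x$ and $y$, the absolute value can be dropped. So replacing $\kappa_s$ by the identity does not decrease the expectation. After doing this for every $s$, the right side of (3) is at most
$$\mathbb E\sup_x\big[2\langle\varepsilon,x\rangle-x^\top\Lambda^{-1}x\big]=\mathbb E\,\varepsilon^\top\Lambda\varepsilon=\nu+\tau|I| .$$
Letting $\tau\to0$ gives (2). ∎

The third lemma passes from dependent leave-one-out errors to errors at independent test items.

**Lemma B.3.** Let $s_1,\dots,s_n$ be independent, and let $Y_1,\dots,Y_n$ be arbitrary bounded nonnegative random variables. Put $v_i=\big(\mathbb E[\sqrt{Y_i}\mid s_i]\big)^2$. Then
$$\mathbb E\Big(\sum_iv_i^2\Big)^{1/2}\le6\,\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}.$$

**Proof.** Let $W=(\sum_iv_i^2)^{1/2}$ and $w=\mathbb EW$. We may assume $w>0$. Independence gives $\mathbb E[W\mid s_i]\le v_i+w$. When $v_i>0$, conditional Cauchy–Schwarz yields
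$$v_i\le\mathbb E[Y_i/W\mid s_i]\,(v_i+w).$$
Also $(\sum_iY_i^2)^{1/2}\ge\sum_{i:v_i>0}Y_iv_i/W$. Consequently
$$\mathbb E\Big(\sum_iY_i^2\Big)^{1/2}\ge Q:=\sum_i\mathbb E\frac{v_i^2}{v_i+w}.$$
Splitting the $v_i$ at $w$ and using Jensen's inequality,
$$w\le\sum_i\mathbb E\,v_i\mathbf 1_{v_i>w}+\Big(\sum_i\mathbb E\,v_i^2\mathbf 1_{v_i\le w}\Big)^{1/2}\le2Q+\sqrt{2wQ}\le3Q+\frac w2 .$$
Thus $w\le6Q$. ∎

### B.2 Proof of Theorem 1

**One round.** Let $|I|=n$ and $j=\lfloor n/240\rfloor$. The estimator of Lemma B.1 reads a set $S$ with $|S|\le30j\le n/8$. By Assumption 1, this set can be generated without reading any target score.

Generate $R=C_0n^2$ independent runs, with signs $\varepsilon^t$ and sets $S^t$, where $C_0$ is a large constant. Consider the following semidefinite program in $\phi^1,\dots,\phi^R\in\mathbb R^I$, where $a_s=R^{-1}\sum_t\phi^t_s\varepsilon^t_s$:
$$\text{maximize }\sum_sa_s\quad\text{subject to}\quad\phi^t_s=0\text{ for }s\in S^t,\qquad\frac1R\sum_t\phi^t(\phi^t)^\top\preceq\mathrm{Id}.\tag{4}$$

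We claim that its value is at least $0.72n$ with probability at least $1/2$. Lemma B.2 gives $\phi$ with $\mathbb E\langle\phi,\varepsilon\rangle\ge3n/4$ and $\mathbb E\|\phi\|^2\le n$. Replace $\phi$ by zero when $\|\phi\|>100\sqrt n$. This preserves admissibility and lowers the expectation by at most $\mathbb E\|\phi\|^2/100\le n/100$.

Evaluate the truncated function on the $R$ runs. Its empirical second-moment matrix has mean squared Frobenius error at most $10^4n^2/R$. Its empirical objective has variance at most $n^2/R$. By Chebyshev's inequality, with probability at least $1/2$ the matrix is at most $1.02\,\mathrm{Id}$ and the objective is at least $0.73n$. Dividing by $1.01$ proves the claim.

Compute a feasible solution within $0.01n$ of the optimum, which takes polynomial time. Accept it if its value is at least $0.7n$, and otherwise generate new runs. The expected number of attempts is at most two.

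**The predictions.** Cauchy–Schwarz gives $a_s\le1$. So in an accepted solution, the set $I'=\{s:a_s<1/4\}$ has at most $0.4n$ items. Let $T^t$ be the output of run $t$. For $s\in I\setminus I'$, define
$$h_I(s)=\frac1{a_sR}\sum_{t:\,s\notin S^t}\phi^t_s\Big(T^t-\sum_{s'\in I\setminus\{s\}}\varepsilon^t_{s'}f(s')\Big).\tag{5}$$
None of these runs reads $s$, so (5) does not use $f(s)$. With $e^t=T^t-\langle\varepsilon^t,f\rangle$, we have
$$h_I(s)-f(s)=\frac1{a_sR}\sum_t\phi^t_se^t .$$
The matrix constraint in (4) now gives
$$\sum_{s\in I\setminus I'}\big(h_I(s)-f(s)\big)^2\le\frac{16}R\sum_t(e^t)^2 .$$
Conditioning on acceptance at most doubles the expectation of the right side. By Lemma B.1 and Jensen's inequality, the square root of the left side has expectation at most $C\Delta(I,j,f)$.

**Recursion.** Put $I_0=I$ and $I_{i+1}=I_i'$, and continue until the set is empty. Each item is predicted in the round in which it leaves. The sets $I_i$ do not depend on any target score, so this defines a leave-one-out predictor. Writing $n_i=|I_i|$, the triangle inequality gives, for every $f$,
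$$\mathbb E\,L(I,f)\le C\,\mathbb E\sum_i\Delta\big(I_i,\lfloor n_i/240\rfloor,f\big).\tag{6}$$

Average over $f\sim\mathcal P$, which is independent of the sets $I_i$. By Assumption 2, the $i$th term becomes at most $n_i\,r(\lfloor n_i/240\rfloor)$. Since $n_i\le2(n_i-n_{i+1})$ and $r$ is nonincreasing,
$$\sum_in_i\,r(\lfloor n_i/240\rfloor)\le2\sum_{u=1}^nr(\lfloor u/240\rfloor)\le480\sum_{j<n}r(j).\qquad∎$$

### B.3 Proof of Theorem 2

A uniform $k$-subset can generate up to $k$ independent uniform draws from $B$. Order the subset randomly. If $d$ distinct items have been drawn so far, then with probability $d/N$ repeat a uniformly chosen one of them. Otherwise take the next unused item. Since $10n-9\le k$, this implements step 2.

**Lemma B.4.** Run SimRand with any family of bounded leave-one-out predictors. For every $f$, its estimate is unbiased and satisfies
$$\mathbb E|\hat\mu-\mu_B(f)|\le\frac Cn\,\mathbb E\,L(I,f),$$
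where $I$ is the set of distinct items among $n$ independent uniform draws.

**Proof.** The final list is independent of $\hat f$, so (1) is unbiased given $\hat f$. Symmetrization gives
$$\mathbb E|\hat\mu-\mu_B(f)|\le\frac2n\,\mathbb E\Big(\sum_i\big(f(s_i)-\hat f(s_i)\big)^2\Big)^{1/2}.\tag{7}$$

For a fixed item $s$, let $Y(s)$ be the absolute prediction error from one training list, and let $v(s)=\big(\mathbb E\sqrt{Y(s)}\big)^2$. Markov's inequality gives $\Pr(Y(s)>t)\le(v(s)/t)^{1/2}$. The nine predictions are independent, so
$$\Pr\big(|\hat f(s)-f(s)|>t\big)\le126\,(v(s)/t)^{5/2}.$$
Hence $\mathbb E(\hat f(s)-f(s))^2\le Cv(s)^2$. By Jensen's inequality conditional on the final list, (7) is at most
$$\frac Cn\,\mathbb E\Big(\sum_iv(s_i)^2\Big)^{1/2}.$$

Now let $I=\{s_1,\dots,s_n\}$ and run the leave-one-out predictor once on $I$. Set $Y_i=0$ if $s_i$ is repeated in the list, and $Y_i=|h_I(s_i)-f(s_i)|$ otherwise. Given $s_i$, the other draws have the law of a training list, so $\big(\mathbb E[\sqrt{Y_i}\mid s_i]\big)^2=v(s_i)$. Moreover $\sum_iY_i^2\le L(I,f)^2$. Lemma B.3 completes the proof. ∎

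The predictor (5) is bounded, and $|I|\le n\le k\le10n$. Averaging Lemma B.4 over $\mathcal P$ and applying Theorem 1 gives the bound $C\bar r(k)$. SimRand constructs at most $9N$ predictors, which gives the running time. ∎

### B.4 Proof of Theorem 3

Choose the least $L$ with $N=2^L-1\ge2k$, so that $N\le4k$. Partition $B$ into blocks $B_0,\dots,B_{L-1}$ with $|B_i|=2^i$. Put
$$r_i=r(2^{i+1}-2),\qquad q_i=\theta\,2^{i/2}r_i ,$$
where $\theta>0$ will depend only on $a$. Since $r_i\le2^{-ia}$, we have $\sum_iq_i\le1$ for small $\theta$.

With probability $q_i$, the target has independent fair binary scores on $B_i$ and score $1/2$ elsewhere. With the remaining probability it equals $1/2$ everywhere.

**The method.** Let $n=|J|$. If $n\le j$, read all of $J$. Otherwise read $J\cap B_i$ for every $i$ with $2^{i+1}-1\le j$, and impute $1/2$ for the other items. This method is static and reads at most $j$ scores.

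For an unread block, the hypothesis on $r$ and the inequality $n\ge j+1$ give $r_i\le r(j)\min\{1,(n/2^i)^a\}$. The MAE is therefore at most
$$\sum_{i\text{ unread}}q_i\frac{\sqrt{\min\{n,2^i\}}}{2n}\le\frac\theta2\,r(j)\sum_i\min\Big\{\frac{2^i}n,\Big(\frac n{2^i}\Big)^{a-1/2}\Big\}.$$
The last sum is bounded in terms of $a$. So Assumption 2 holds for small $\theta$.

**The lower bound.** Reveal the active block to the estimator. Let $u_i$ be the number of items in $B_i$ missed by the random subset. Their scores remain independent fair bits, so the conditional MAE is at least $c\sqrt{u_i}/N$. Since $N\ge2k$,
$$\mathbb E\sqrt{u_i}\ge2^{-i/2}\,\mathbb Eu_i\ge2^{i/2}/2 .$$
The MAE is thus at least $(c\theta/k)\sum_i2^ir_i$. Monotonicity of $r$ gives $\sum_{j<k}r(j)\le\sum_i2^{i+1}r_i$. ∎

### B.5 Proofs of Proposition 4 and Corollary 5

**Proof of Proposition 4.** For a set $I$ of $n$ items, use the estimator $T_0$ from the proof of Lemma B.1, and let $e_0$ be its error. Every item is read with probability at most $\pi$. So Lemma B.2 gives $\phi$ with $a_s=\mathbb E\phi_s\varepsilon_s\ge1-2\pi$ for all $s$. Define
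$$h_I(s)=\frac1{a_s}\,\mathbb E\Big[\phi_s\Big(T_0-\sum_{s'\in I\setminus\{s\}}\varepsilon_{s'}f(s')\Big)\Big].$$
As in (5), this does not use $f(s)$, and
$$L(I,f)^2\le\frac{\mathbb Ee_0^2}{(1-2\pi)^2}\le\frac{4\,\mathbb E\big[|J_+|^2(\hat\mu_{J_+}-\mu_{J_+}(f))^2\big]}{(1-2\pi)^2}.$$

Split the random subset uniformly into a set $Z$ of size $n-1$ and a set $Z'$ of size $n$. Let $\hat f=f$ on $Z$ and $\hat f(s)=h_{Z\cup\{s\}}(s)$ elsewhere. Return
$$\hat\mu=\mu_B(\hat f)+\frac{N-n+1}{N}\,\mu_{Z'}(f-\hat f).$$
Given $Z$, this is unbiased, and its variance is at most $n^{-1}$ times the mean of $(f-\hat f)^2$ over $B\setminus Z$. By symmetry, the expectation of that mean is $n^{-1}\mathbb E\,L(I,f)^2$ for a uniform $n$-subset $I$. ∎

**Proof of Corollary 5.** Take disjoint groups of probes of sizes $p_i=\lfloor p/(2(i+1)^2)\rfloor$ for $i\ge0$. These sizes sum to at most $p$, and $p_i+1\ge(p+1)/(2(i+1)^2)$. Use group $i$ in round $i$ of every recursion in Appendix B.2.

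Inequality (6) and Lemma B.4 hold conditionally on the probes and the target. The set $I_i$ is independent of group $i$ and of the target, and $n_i\le k2^{-i}$. The expected MAE is therefore at most
$$\frac Ck\,\mathbb E\sum_in_i\,r\big(\lfloor n_i/240\rfloor,p_i\big)\le C\sum_\ell A_\ell\,k^{-a_\ell}(p+1)^{-b_\ell}\sum_{i\ge0}2^{-i(1-a_\ell)}\big(2(i+1)^2\big)^{b_\ell}.$$
Each inner series converges. ∎

### B.6 Proof of Theorem 6

The set of items read now depends on the target, so the test functions of Lemma B.2 could depend on the score being predicted. We instead obtain a weak predictor by a minimax argument, and then boost it.

Fix a small universal constant $\delta\in(0,1)$ and a large universal constant $C_1$. For $m\ge1$, put
$$\gamma_m=C_1\sqrt m\;r(\lfloor\delta m\rfloor).$$
Let $g_0(s)$ be the expected output of the method on $\{s\}$ with budget zero. Then $|g_0(s)-f(s)|\le r(0)$ for all $f\in\mathcal F$.

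**Lemma B.5.** If $|I|\le m$, there is a deterministic leave-one-out predictor on $I$ that, for every $f\in\mathcal F$, errs by more than $\gamma_m$ on at most $m/10$ items.

**Proof.** If $m<1/\delta$, use $g_0$. Otherwise write $\gamma=\gamma_m$ and fix any prior on $\mathcal F$. Define
$$\sigma_s^2=\operatorname{Var}\big(f(s)\mid f|_{I\setminus\{s\}}\big),\qquad\beta_s=\min\{1,\sigma_s^2/\gamma^2\}.$$
We claim that $\sum_s\mathbb E\beta_s\le m/20$. Suppose not.

First, run the estimator $T$ of Lemma B.1 with budget $\lfloor\delta m\rfloor$. It reads a set $S$ with $|S|\le30\delta m\le m/160$, and its mean squared error is at most $Cm\gamma^2/C_1^2$. Once the signs and seeds are fixed, it is a decision tree. Hence the posterior at a leaf is the prior conditioned on the scores read.

For a fixed set $S_0$ of size at most $30\delta m$, call $(f,S_0)$ *hard* if $\sum_s\mathbb E[\beta_s\mid f|_{S_0}]\ge m/40$. At the set actually read, this sum has expectation above $m/20$ and is at most $m$. So $(f,S)$ is hard with probability at least $1/40$.

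Second, fix a hard pair $(f,S_0)$, and let $\Sigma$ be the covariance of the scores on $I$ given $f|_{S_0}$. At least $m/80$ items satisfy $\mathbb E[\beta_s\mid f|_{S_0}]\ge1/80$. Let $H$ consist of those outside $S_0$, so that $|H|\ge m/160$.

Every predictor of a coordinate in $H$ from the other coordinates has conditional mean squared error at least $\gamma^2/80$. Hence $\Sigma_{HH}$ is invertible, and the diagonal entries of its inverse are at most $80/\gamma^2$. At least half the eigenvalues of $\Sigma_{HH}$ are therefore at least $\gamma^2/160$. By interlacing, $\Sigma\succeq(\gamma^2/160)\Pi$ for a projection $\Pi$ of rank at least $m/320$. Hanson–Wright now gives
$$\Pr_\varepsilon\big(\varepsilon^\top\Sigma\varepsilon<c\gamma^2m\big)\le2e^{-cm}.\tag{8}$$

Third, for each $f$, take a union bound over the at most $(e/(30\delta))^{30\delta m}$ possible sets $S_0$. For small $\delta$ and $m\ge1/\delta$, the probability that the event in (8) occurs for some hard pair $(f,S_0)$ is at most $1/80$. So with probability at least $1/80$, the posterior variance of $\langle\varepsilon,f\rangle$ at the leaf reached is at least $c\gamma^2m$. For large $C_1$, this contradicts the error bound for $T$ and proves the claim.

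By Chebyshev's inequality, the conditional-mean predictor errs by more than $\gamma$ on at most $m/20$ items in expectation. This holds for every prior. There are finitely many targets and finitely many patterns of errors, so the minimax theorem gives one randomized predictor with the same expected bound for every $f\in\mathcal F$.

Replace each random prediction by a median of its distribution. If the median errs by more than $\gamma$, the random prediction does so with probability at least $1/2$. The resulting deterministic predictor makes at most $m/10$ errors. ∎

**Lemma B.6.** For $m\le n$, the scores on $n$ independent uniform draws determine a predictor $g$ such that, for every $f\in\mathcal F$ and a fresh uniform item $s$,
$$\Pr\big(|g(s)-f(s)|>\gamma_m\big)\le C\,\frac mn\log^2\frac{en}m .$$

**Proof.** Call an error above $\gamma_m$ a mistake. For a set $Z$ of fewer than $m$ items, let $g_Z$ equal $f$ on $Z$. For $s\notin Z$, let $g_Z(s)$ be the prediction of Lemma B.5 on $Z\cup\{s\}$.

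Draw $m$ items independently from any distribution, and predict the last from the others. By symmetry, the probability of a mistake is at most $1/10$. The minimax theorem therefore gives a distribution over subsets $Z$ of our sample, each of size less than $m$, under which every sampled item is mistaken with probability at most $1/10$.

Choose an odd $t\le C\log(en/m)$ with $0.6^t\le m/n$. The median of $t$ independent such predictors mistakes each sampled item with probability at most $0.6^t$, by the Chernoff bound. So some choice of $Z_1,\dots,Z_t$ makes at most $m$ mistakes on the sample. Let $g$ be its median predictor.

If $mt>n/2$, the stated bound is trivial. Otherwise describe $Z_1,\dots,Z_t$ by sets of sample positions. There are at most $(en/m)^{mt}$ descriptions. For a fixed description, at least $n/2$ draws are independent of the predictor. If its true mistake probability exceeds $x$, the chance of at most $m$ mistakes on these draws is at most $e^{m-xn/4}$. A union bound and integration over $x$ finish the proof. ∎

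**Proof of Theorem 6.** Let $n=\lfloor k/2\rfloor$ and $L=\lfloor\log_2n\rfloor$. Generate $2n$ independent draws as in Appendix B.3. From the first $n$, construct $g_i$ by Lemma B.6 with $m=2^i$, for $1\le i\le L$. If the construction fails for a target outside $\mathcal F$, use $g_0$ in its place.

For each item $s$, consider the intervals $[g_i(s)-\gamma_{2^i},\,g_i(s)+\gamma_{2^i}]$ for $i=0,\dots,L$. Take the longest initial sequence with nonempty intersection, and let $\hat f(s)$ be a point of that intersection.

For $f\in\mathcal F$, interval $0$ always contains $f(s)$. If intervals $0,\dots,i$ all contain it, then $|\hat f(s)-f(s)|\le2\gamma_{2^i}$. Split according to the first interval that misses $f(s)$, and apply Lemma B.6. The case in which none misses is covered by the term $i=L$ below, since $2^L>n/2$. For a uniform item $s$, we obtain
$$\mathbb E\big(\hat f(s)-f(s)\big)^2\le\frac Cn\sum_{i=0}^L\Big(2^i\,r(\lfloor\delta2^i\rfloor)\log\frac{en}{2^i}\Big)^2 .$$

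Use the other $n$ draws in (1). The estimate is unbiased, and its variance is at most $1/n$ times this quantity. Its mean absolute error is therefore at most
$$\frac Cn\sum_{i=0}^L2^i\,r(\lfloor\delta2^i\rfloor)\log\frac{en}{2^i}\le\frac{C}n\sum_{u=1}^nr(\lfloor\delta u\rfloor)\log\frac{en}u\le\frac Ck\sum_{j<k}r(j)\log\frac{ek}{j+1}.$$
The last step uses $u\ge\lfloor\delta u\rfloor+1$ and the fact that $\delta$ is a universal constant. ∎

### B.7 Proof of Proposition 7

Take $P$ ordered levels of $2P$ items each, with $P$ large, and let $k=P^2$. A target chooses a uniform level $\ell$. It scores $1$ on lower levels, $0$ on higher levels, and independent fair bits on level $\ell$.

Given $J$, choose one representative from each level present in $J$. Their scores are nonincreasing, so binary search finds the transition from $1$ to $0$ with $b=\lceil\log_2(P+1)\rceil$ queries. This determines all scores except those on the at most two levels adjacent to the transition.

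If $j\ge2b+4$, estimate the mean of each of these levels within $J$ from at least $j/4$ independent draws. Only level $\ell$ contributes error, and its share of $J$ has expectation $1/P$. So Assumption 2 holds with $r(j)=C/(P\sqrt j)$ for $j\ge2b+4$, and $r(j)=1$ otherwise. This gives $\bar r(k)\le Ck^{-1}\log k$.

A uniform $k$-subset misses $u$ items of level $\ell$, where $\mathbb Eu=P$ and $u\le2P$. As in Appendix B.4, every estimator has MAE at least $c\,\mathbb E\sqrt u/P^2\ge cP^{-3/2}=ck^{-3/4}$. ∎

## C Related Work

**Selection versus adjustment.** BestRand is a form of rerandomization. For a fixed number of covariates, Li and Ding (2020) relate rerandomization asymptotically to linear regression adjustment. Harshaw et al. (2024) construct a design whose variance is bounded by a ridge regression loss. Godambe and Joshi (1965) bound the variance of unbiased strategies under a model with independent scores. The estimator (1) is the classical difference estimator (Cassel et al., 1976), which also underlies prediction-powered inference (Angelopoulos et al., 2023). That good prediction gives good mean estimation is thus well known. Our contribution is the converse in Theorem 1, for arbitrary static methods with hereditary guarantees.

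**The power of random points.** Krieg and Ullrich (2021) show that random points from a suitable density achieve optimal polynomial approximation rates for a broad family of Hilbert spaces. Krieg and Sonnleitner (2024) study uniform points for Sobolev classes. The hereditary viewpoint comes from discrepancy theory (Lovász et al., 1986), where factorization norms characterize hereditary discrepancy up to logarithmic factors (Matoušek et al., 2020). These results use the geometry of a function class or the linearity of the rule. We know of no earlier black-box simulation of nonlinear selection methods on uniform subsets, nor of the matching bounds in Theorems 2 and 3.

**Proof ingredients.** Recovering a vector from noisy subset sums is the idea behind reconstruction attacks (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008). Here the reconstruction of a coordinate must also avoid every run that read it, which is the purpose of Lemma B.2. The last step of its proof is the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Setting aside frequently read coordinates follows Katz and Trevisan (2000). Lemma B.1 is a self-correction argument in the spirit of Blum et al. (1993), and leave-one-out symmetry follows Haussler et al. (1994). Lemma B.6 is a standard combination of minimax, median boosting and sample compression (Moran and Yehudayoff, 2016; Hanneke et al., 2019; Attias et al., 2023). Combining accuracy scales by intersecting intervals is Lepski's method.
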